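\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks

\newcommand{\rd}{\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\textsc{ex}}
\newcommand{\zz}{\textsc{z}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\RIF}{\mathrm{RIF}}
\newcommand{\CT}{\mathrm{CT}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Positive proposals and the unavoidable cost of noise in\\ pseudo-marginal Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
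Guidelines for the number of Monte Carlo samples in a pseudo-marginal algorithm rest on
bounds for its inefficiency, several of which require the chain of accepted proposals to be
a positive operator. We ask which proposals have this property for every target. Among
continuous, strictly positive proposal densities, they are exactly the reversible, positive
semidefinite ones. They are also exactly those for which a log-likelihood error $Z$
multiplies the acceptance rate by at most $\{E(e^{Z/2})\}^2$, whatever the target. For every
noise distribution, this matches the known bound in the other direction up to a logarithmic
factor. When such a proposal mixes slowly because its steps are short in some directions, we
obtain the limiting inefficiency of the pseudo-marginal chain itself. With Gaussian noise, the
optimal standard deviation then lies between $1.68$ and $2$, in any dimension and without
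factorization or log-concavity of the target. Both endpoints are sharp, and the value $1.84$ is
within $1.4\%$ of optimal.
\end{abstract}

\noindent\textit{Keywords:} Acceptance rate, Intractable likelihood, Jump chain,
Metropolis--Hastings algorithm, Positive operator.

\section{Introduction}

The pseudo-marginal algorithm \citep{Beaumont2003,AR2009} runs a Metropolis--Hastings chain
with an unbiased estimate in place of the likelihood. Its user must decide how much noise to
tolerate in that estimate. When the error in the log-likelihood is Gaussian with standard
deviation $\sigma$, and an iteration costs $\sigma^{-2}$, \citet{Pitt2012} find that
$\sigma=0.92$ is best for proposals drawn from the posterior. \citet{DPDK2015} treat general
proposals through a less efficient kernel $Q^*$, whose acceptance probability is a product of
a parameter term and a noise term. For a slowly mixing chain, the best value for $Q^*$ is $1.68$.

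Much less is known in the opposite direction, that is, about how much harm the noise must do.
The lower bounds of \citet{DPDK2015} concern $Q^*$ and not the pseudo-marginal kernel $Q$, and
those authors compare the two kernels by simulating acceptance rates. \citet{AV2015} prove
that noise cannot raise the acceptance rate or lower the inefficiency. \citet{Sherlock2024}
gives a lower bound in terms of the second moment of the estimator, but it does not scale with the
inefficiency of the exact chain. \citet{STRR2015} obtain explicit formulae for a random walk on
a product target as the dimension tends to infinity. Their optimal $\sigma$ tends to $1.68$
for short steps and to $2$ for long steps.

We approach this problem through a hypothesis that looks purely technical. Several bounds of
\citet{DPDK2015} need the jump chain, which is the sequence of accepted proposals, to have a
positive transition operator, and their Proposition~3 gives sufficient conditions on the
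proposal. Which proposals make the jump chain positive for every target, and does the property
survive the noise? To our knowledge neither question has been considered.

Theorem~\ref{th:main} answers both. It also shows that positivity for every target is
equivalent to a sharp lower bound on the effect of the noise. In the Gaussian case, for
independent proposals and for normal or Student-t random walks of any scale, we obtain
\begin{equation}\label{eq:intro}
2\Phi(-\sigma/\surd2)\;\le\;
\frac{\text{pseudo-marginal acceptance rate}}{\text{exact acceptance rate}}
\;\le\;\exp(-\sigma^2/4)
\end{equation}
for every target in every dimension, where $\Phi$ is the standard normal distribution function.
The first inequality is due to \citet{DPDK2015}. The second replaces the earlier upper bound of
one. We then transfer both inequalities to the inefficiency of $Q$ for slowly mixing random
walks. This proves that $Q^*$ is exact in the limit of small steps, as those authors
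anticipated, and shows that the interval from $1.68$ to $2$ does not depend on product structure
or high dimension.

\section{The pseudo-marginal chain and its jump chain}\label{sec:setup}

A target is a probability density $\pi$ on $\Theta\subseteq\R^d$, and $q(\theta,\vartheta)$
is the density of a proposal $\vartheta$ made from $\theta$. We write $Z$ for the error in
the log-likelihood estimate. Two assumptions are in force throughout. The first is that of
\citet{DPDK2015}, and \citet{Schmon2021} justify it for large samples.

\begin{assumption}\label{as:noise}
The distribution $g$ of $Z$ is a probability measure on $\R$ that does not depend on $\theta$,
and $\int e^z g(\rd z)=1$.
\end{assumption}

\begin{assumption}\label{as:q}
The set $\Theta$ is open and connected, and $q$ is continuous and strictly positive on
$\Theta\times\Theta$.
\end{assumption}

From $(\theta,z)$, the kernel $Q$ draws $\vartheta\sim q(\theta,\cdot)$ and $w\sim g$, and
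accepts them with probability $\min\{1,e^{w-z}r(\theta,\vartheta)\}$, where
$r(\theta,\vartheta)=\pi(\vartheta)q(\vartheta,\theta)/\{\pi(\theta)q(\theta,\vartheta)\}$.
It is reversible with respect to $\overline\pi(\rd\theta,\rd z)=\pi(\theta)\,\rd\theta\,e^zg(\rd z)$.
Let $\varrho_Q(\theta,z)$ be the probability of an acceptance from $(\theta,z)$. At
stationarity, the accepted moves are described by the symmetric measure
\begin{equation}\label{eq:flux}
\rd\cF=\min\{\pi(\theta)q(\theta,\vartheta)e^z,\;\pi(\vartheta)q(\vartheta,\theta)e^w\}\,
\rd\theta\,g(\rd z)\,\rd\vartheta\,g(\rd w).
\end{equation}
Its total mass is the acceptance rate $a(g)=\overline\pi(\varrho_Q)$. Taking $g=\delta_0$
gives the exact kernel $Q_\ex$, with acceptance rate $a_\ex$.

The kernel $Q^*$ accepts with the smaller probability $\min(1,r)\min(1,e^{w-z})$. Its acceptance
rate is $a_\ex a_\zz$, where $a_\zz$ is the first of the two constants
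\[
a_\zz=\iint\min(e^z,e^w)\,g(\rd z)g(\rd w),\qquad B=\int e^{z/2}g(\rd z).
\]
The second is the Hellinger affinity between the proposed and stationary distributions of the
noise. They satisfy $a_\zz\le B^2\le1$.

After normalization, $\cF$ is the law of two consecutive states of the stationary jump chain,
whose kernel we denote by $\widetilde Q$, or by $\widetilde Q_\ex$ when $g=\delta_0$. Hence
$\widetilde Q$ is a positive operator if and only if
\begin{equation}\label{eq:pos}
\int F(\theta,z)F(\vartheta,w)\,\rd\cF\ge0
\end{equation}
for all bounded measurable real $F$.

Test functions $h$ depend on $\theta$ only, and satisfy $\pi(h)=0$ and $0<\pi(h^2)<\infty$.
The inefficiency $\IF(h,Q)$ is the asymptotic variance of the ergodic average of $h$ divided by
$\pi(h^2)$, and the relative inefficiency is $\RIF(h,Q)=\IF(h,Q)/\IF(h,Q_\ex)$. We use the
variational formula for reversible chains \citep{CPS1990},
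\begin{equation}\label{eq:var}
V(h,Q):=\tfrac12\pi(h^2)\{1+\IF(h,Q)\}
=\sup_{F\in L^2(\overline\pi)}\{2\overline\pi(hF)-\cE(F)\},
\end{equation}
where $\cE(F)=\frac12\int\{F(\theta,z)-F(\vartheta,w)\}^2\,\rd\cF$. The corresponding form
for $Q_\ex$ is written $\cE_\ex$.

\section{Main results}

\subsection{Outline}

Section~\ref{sec:char} characterizes the proposals whose jump chains are always positive, and
Section~\ref{sec:bounds} derives bounds that hold for every target. Section~\ref{sec:slow}
expresses the inefficiency of a slowly mixing random walk through acceptance rates for
conditional distributions of the target. These conditionals are essentially arbitrary, which is
why bounds valid for every target are needed. Section~\ref{sec:gauss} deduces the optimal noise
level. The proofs are in Appendices~1 and~2.

\subsection{Positivity of the jump kernel}\label{sec:char}

The acceptance probability of $Q$ does not factorize, but it is a mixture of complex-valued
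terms that do. Let $\cC$ be the Cauchy distribution with scale $1/2$. Its characteristic
function is $e^{-|t|/2}$, so
\begin{equation}\label{eq:min}
\min(x,x')=\int x^{1/2+\ri\xi}(x')^{1/2-\ri\xi}\,\cC(\rd\xi)\qquad(x,x'\ge0).
\end{equation}
This identity is familiar from kernel methods; see, for example, \citet{VZ2012}. For
$\xi\in\R$ and complex $u\in L^2(\Theta,\rd\theta)$, put
\[
\kappa_\xi(\theta,\vartheta)=q(\theta,\vartheta)^{1/2+\ri\xi}q(\vartheta,\theta)^{1/2-\ri\xi},
\qquad
\kappa_\xi[u]=\iint\kappa_\xi(\theta,\vartheta)u(\theta)\overline{u(\vartheta)}\,
\rd\theta\,\rd\vartheta .
\]
The kernel $\kappa_\xi$ is Hermitian and involves neither the target nor the noise.

\begin{lemma}\label{lem:rep}
We have $|\kappa_\xi[u]|\le\int|u|^2$. For bounded measurable real $F$,
\begin{equation}\label{eq:rep}
\int F(\theta,z)F(\vartheta,w)\,\rd\cF=\int\kappa_\xi[u_\xi]\,\cC(\rd\xi),\qquad
u_\xi(\theta)=\int F(\theta,z)\{\pi(\theta)e^z\}^{1/2+\ri\xi}g(\rd z).
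\end{equation}
In particular, with $H(\xi)=\kappa_\xi[\pi^{1/2+\ri\xi}]$ and
$M(\xi)=\int e^{(1/2+\ri\xi)z}g(\rd z)$,
\begin{equation}\label{eq:acc}
a(g)=\int|M(\xi)|^2H(\xi)\,\cC(\rd\xi),\qquad a_\ex=\int H(\xi)\,\cC(\rd\xi).
\end{equation}
\end{lemma}

We call $q$ a \emph{positive proposal} if there is a continuous function $\nu>0$, not
necessarily integrable, such that the matrix $\{\nu(\theta_i)q(\theta_i,\theta_j)\}_{i,j}$ is
symmetric and positive semidefinite for every finite set of points. Independent proposals are
positive. By Bochner's theorem, so are symmetric random walks whose increments have a
non-negative characteristic function, including normal and Student-t increments.

\begin{theorem}\label{th:main}
The following statements about $q$ are equivalent:
\begin{enumerate}
\item[(a)] $q$ is a positive proposal;
\item[(b)] $\widetilde Q_\ex$ is positive for every target;
\item[(c)] $\widetilde Q$ is positive for every target and every noise distribution;
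\item[(d)] $\widetilde Q$ is positive for one target and one noise distribution, both with
continuous and strictly positive densities;
\item[(e)] $a(g)\le B^2a_\ex$ for every target and every noise distribution;
\item[(f)] for one noise distribution with a density, $a(g)\le B^2a_\ex$ for every target.
\end{enumerate}
\end{theorem}

The implications from (a) to (b) and (c) are mild extensions of Lemma~3.1 of
\citet{Baxendale2005}, Proposition~3 of \citet{DPDK2015} and a result of \citet{AV2015}, whose
conditions factorize the proposal into non-negative functions; see also \citet{RU2013}. The new
parts are the converses and the link with (e). By (d), a single pseudo-marginal chain with
Gaussian noise, of any variance, decides the question for all targets at once.

The requirement of reversibility in (a) is restrictive.

\begin{corollary}\label{cor:drift}
Let $\Theta=\R^d$, and let $q(\theta,\cdot)$ be normal with continuous mean $\mu(\theta)$ and
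fixed covariance $\Sigma$. Then $q$ is a positive proposal if and only if
$\mu(\theta)=\mu(0)+\Sigma D\theta$ with $D$ symmetric and positive semidefinite.
\end{corollary}

Thus a Langevin proposal with a nonlinear drift fails all of (a)--(f), however small its step size.

\begin{remark}\label{rem:destroy}
Noise can destroy positivity. Let $\pi$ be continuous and strictly positive on $\R$, with
distribution function $G$. Let $\psi$ be continuous and odd, with period one and $\psi(1/3)>0$,
and set
\[
q(\theta,\vartheta)=c\,\pi(\vartheta)\big(1+\max[\psi\{G(\vartheta)-G(\theta)\},0]\big).
\]
By periodicity, the normalizing constant $c$ does not depend on $\theta$. When $g=\delta_0$, the
minimum in \eqref{eq:flux} is $c\,\pi(\theta)\pi(\vartheta)$, so the exact jump chain consists of
independent draws and is positive. However, $q$ is not reversible: around three points whose values
of $G$ are spaced by $1/3$, the products of $q$ in the two directions differ. Hence
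$\widetilde Q$ is not positive for Gaussian noise of any non-zero variance.
\end{remark}

\subsection{Bounds valid for every target}\label{sec:bounds}

\begin{theorem}\label{th:bounds}
Let $q$ be a positive proposal. For every target and noise distribution,
\begin{equation}\label{eq:sandwich}
a_\zz\le\frac{a(g)}{a_\ex}\le B^2\le a_\zz\{2+\log(2/a_\zz)\}.
\end{equation}
For each $g$, the constants $a_\zz$ and $B^2$ are the best ones valid for all dimensions, targets
and positive proposals. In addition, for every test function,
\begin{equation}\label{eq:lower}
1+\IF(h,Q)\ge\frac{2\,\pi(|h|)^2}{\pi(h^2)}\;\frac{1}{a_\ex}\;
\frac{\int e^{3z/2}g(\rd z)}{\int e^{z/2}g(\rd z)}.
\end{equation}
\end{theorem}

The first inequality in \eqref{eq:sandwich} is the bound given by $Q^*$. The other two show that,
for a positive proposal, it is never wrong by more than a logarithmic factor. The upper bound
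previously available was one, in general \citep{AV2015} and also in the high-dimensional limit
for arbitrary noise \citep[Proposition~2]{STRR2015}.

In \eqref{eq:lower}, the penalties for rejection in the exact chain and for noise multiply. This
complements Theorem~2 of \citet{Sherlock2024}, which involves the larger moment
$\int e^{2z}g(\rd z)$ but not the factor $1/a_\ex$.

\subsection{Inefficiency of a slowly mixing random walk}\label{sec:slow}

Let $\Theta=\R^d$ and write $\theta=(s,y)\in\R^k\times\R^{d-k}$, where $1\le k\le d$. We
consider the proposals
\[
q_\eps\{(s,y),(s',y')\}=\eps^{-k}\varphi\{(s'-s)/\eps\}\,q_0(y,y')\qquad(0<\eps\le1),
\]
where $\varphi$ is the standard normal density on $\R^k$ and $q_0$ is continuous and strictly
positive. The associated kernels are denoted by $Q_\eps$, $Q^*_\eps$ and $Q_{\ex,\eps}$.

When $k=d$, the variable $y$ is absent and this is a random walk with a small step size. When
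$k<d$, it describes an ill-conditioned problem, in which the steps suit the narrow directions of
the posterior and are much too short in the wide ones. \citet{BRTP2018} obtain diffusion limits
for the exact chain in a regime of this kind.

\begin{assumption}\label{as:slow}
The target is continuous and strictly positive, and the marginal density $\pi_1$ of $s$ is
bounded. There is a $\gamma>0$ such that the exact chain satisfies
$\cE_\ex(f)\ge\gamma\eps^2\,\mathrm{var}_\pi(f)$ for all $f\in L^2(\pi)$ and $0<\eps\le1$.
\end{assumption}

\begin{remark}\label{rem:gap}
Assumption~\ref{as:slow} holds when $q_0$ is a normal random walk and $\pi\propto\exp(-U-U_0)$,
where $U$ is strongly convex with a Lipschitz gradient and $U_0$ is any bounded continuous
function. Such targets can be multimodal. To see this, we use Theorem~1 of \citet{ALPW2024}:
if $U$ is $m$-strongly convex, $\nabla U$ is $L$-Lipschitz and the proposal covariance is
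$\varsigma^2(Ld)^{-1}I$, then the spectral gap for the target $\exp(-U)$ is at least
$c(\varsigma)m/(Ld)$, where $c(\varsigma)>0$. After a linear change of variables that makes the
increments of $q_\eps$ standard normal, we can take $L$ independent of $\eps$ and $m$
proportional to $\eps^2$. The factor $\exp(-U_0)$ changes $\cE_\ex$ and $\mathrm{var}_\pi$ by
bounded multiples.
\end{remark}

Let $a_g(s)$ be the acceptance rate of the pseudo-marginal chain with target $\pi(y\mid s)$,
proposal $q_0$ and noise $g$. When $k=d$, it equals $a_\zz$. Define
\begin{equation}\label{eq:V0}
V_0(h;g)=\sup_{f\in C_c^\infty(\R^k)}
\Big\{2\pi(hf)-\frac12\int a_g(s)\,|\nabla f(s)|^2\,\pi_1(s)\,\rd s\Big\}.
\end{equation}

\begin{theorem}\label{th:slow}
Suppose that Assumption~\ref{as:slow} holds, that $\int e^{2z}g(\rd z)<\infty$, and that
$E_\pi(h\mid s)$ is not almost surely zero. Then, as $\eps\to0$,
\begin{equation}\label{eq:limit}
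\eps^2\,\IF(h,Q_\eps)\to2V_0(h;g)/\pi(h^2)\in(0,\infty),\qquad \RIF(h,Q^*_\eps)\to1/a_\zz .
\end{equation}
If $k=d$, then $\IF(h,Q_\eps)/\IF(h,Q^*_\eps)\to1$. If $k=d$ or $q_0$ is a positive proposal, then
\begin{equation}\label{eq:rif}
\frac1{B^2}\le\lim_{\eps\to0}\RIF(h,Q_\eps)\le\frac1{a_\zz},
\end{equation}
and neither bound can be improved over this class of problems.
\end{theorem}

The constant $1/a_\zz$ is the quantity $\mathrm{lRIF}_2$ of \citet{DPDK2015}, and the case
$k=d$ confirms the heuristic at the end of their Section~3.5. By \eqref{eq:sandwich}, the two
sides of \eqref{eq:rif} differ by a factor of at most $2+\log(2/a_\zz)$.

\subsection{The optimal noise level in the Gaussian case}\label{sec:gauss}

\begin{assumption}\label{as:gauss}
The noise is normal with mean $-\sigma^2/2$ and variance $\sigma^2$, and the cost of an iteration
is proportional to $\sigma^{-2}$.
\end{assumption}

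We now index quantities by $\sigma$. Direct integration gives
\[
|M(\xi)|^2=\exp\{-\sigma^2(1/4+\xi^2)\},\qquad B^2=\exp(-\sigma^2/4),\qquad
a_\zz(\sigma)=2\Phi(-\sigma/\surd2).
\]
Hence \eqref{eq:sandwich} contains \eqref{eq:intro}, and the last factor in \eqref{eq:lower} is
$\exp(\sigma^2/2)$. The two extreme curves for the relative computing time are
\[
\Lambda(\sigma)=\frac{1}{2\sigma^2\Phi(-\sigma/\surd2)},\qquad
\Psi(\sigma)=\frac{\exp(\sigma^2/4)}{\sigma^2}.
\]
Both are strictly log-convex, with minimizers $\sigma_1=1.68\ldots$ and $2$, respectively. They
appear in the supplement of \citet{DPDK2015} as the short-step and long-step limits of the formula
of \citet{STRR2015}.

\begin{proposition}\label{prop:gauss}
Under Assumption~\ref{as:gauss}, the following hold.
\begin{enumerate}
\item[(i)] For every target and proposal, $a(\sigma)/a_\zz(\sigma)$ is non-decreasing in $\sigma$.
\item[(ii)] If $q$ is a positive proposal then, for every target, $e^{\sigma^2/4}a(\sigma)$ is a
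completely monotone, and hence non-increasing, function of $\sigma^2$. All maximizers of
$\sigma^2a(\sigma)$, the number of accepted moves per unit cost, lie in $[\sigma_1,2]$.
\item[(iii)] If $q$ is not a positive proposal, then there is a target for which all maximizers of
$\sigma^2a(\sigma)$ exceed $2$.
\end{enumerate}
\end{proposition}

Combining this with Theorem~\ref{th:slow} gives the result for the computing time
$\CT_\eps(\sigma)=\IF(h,Q_\eps;\sigma)/\sigma^2$ of the pseudo-marginal chain.

\begin{corollary}\label{cor:opt}
Suppose that Assumptions~\ref{as:slow} and~\ref{as:gauss} hold, that $E_\pi(h\mid s)$ is not almost
surely zero, and that $k=d$ or $q_0$ is a positive proposal.
\begin{enumerate}
\item If $\CT_\eps(\sigma_\eps)/\inf_\sigma\CT_\eps(\sigma)\to1$ as $\eps\to0$, then
$\sigma_1\le\liminf\sigma_\eps\le\limsup\sigma_\eps\le2$. No smaller closed interval has this
property for all such problems.
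\item The limit $\mathcal R(\sigma)=\lim_{\eps\to0}\CT_\eps(\sigma)/\inf_{\sigma'}\CT_\eps(\sigma')$
exists, and
\[
\mathcal R(\sigma)\le\max\{\Lambda(\sigma)/\Lambda(\sigma_1),\;\Psi(\sigma)/\Psi(2)\}.
\]
For $\sigma\le\sigma_1$, we also have $\mathcal R(\sigma)\ge\Lambda(\sigma)/\Lambda(\sigma_1)$.
\end{enumerate}
\end{corollary}

Numerically, $\Lambda(\sigma_1)=1.5086$, $\Lambda(1.84)=1.5286$, $\Psi(2)=0.6796$ and
$\Psi(1.84)=0.6886$, so $\mathcal R(1.84)<1.014$. For the default value of \citet{DPDK2015}, we
have $\Lambda(1.2)=1.753$ and $\Psi(1.2)=0.9954$, so $1.16<\mathcal R(1.2)<1.47$.

\subsection{Discussion}

Inequality \eqref{eq:intro} brackets the acceptance rate of the exact chain, which usually cannot be
run, using the output of the pseudo-marginal chain. For example, the supplement of
\citet{DPDK2015} reports an acceptance rate of $0.459$ at $\sigma=0.92$ for an autoregression
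observed with noise, using an independent proposal. If the noise is treated as Gaussian and free of
$\theta$, then \eqref{eq:intro} places the exact rate between $0.57$ and $0.89$. The value obtained
there with the Kalman filter is $0.768$.

The results have two limitations beyond Assumption~\ref{as:noise}. First, Theorem~\ref{th:main}
concerns the jump kernel. Rejections add a non-negative multiplication operator to $Q$, so it does
not say that $Q$ itself fails to be positive when (a) fails.

Secondly, Theorem~\ref{th:slow} and Corollary~\ref{cor:opt} are limits, and we do not claim that
$\RIF(h,Q)\ge B^{-2}$ for every $h$ at a fixed step size. When the exact chain mixes quickly, the
variability of the holding times matters and smaller values of $\sigma$ can be better.
\citet{Schmon2021} find optima rising from $1.16$ to $1.74$ as the dimension of a normal target goes
from $1$ to $50$. Corollary~\ref{cor:opt} is therefore no objection to $1.2$ as a compromise when
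the mixing rate is unknown. It shows that, once the chain is known to be slow in the sense of
Section~\ref{sec:slow}, further knowledge of the target is worth at most $1.4\%$ in the choice of
$\sigma$.

\section*{Appendix 1}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Since $|\kappa_\xi(\theta,\vartheta)u(\theta)u(\vartheta)|\le
\{q(\theta,\vartheta)|u(\theta)|^2+q(\vartheta,\theta)|u(\vartheta)|^2\}/2$, the integral defining
$\kappa_\xi[u]$ converges absolutely and obeys the stated bound. Insert \eqref{eq:min} into
\eqref{eq:flux}. The modulus of the resulting integrand has integral at most $B^2\sup F^2$, so
Fubini's theorem gives \eqref{eq:rep}. Taking $F=1$ gives \eqref{eq:acc}.
\end{proof}

The converse parts of Theorem~\ref{th:main} use three lemmas. The first shows that a rapidly
oscillating target can imitate a distribution of log-density values at each $\theta$. The second
isolates one frequency in \eqref{eq:rep}. The third extracts reversibility. For
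$m\in C_c(\Theta\times\R)$, let $\widehat m_\xi(\theta)=\int e^{\ri\xi x}m(\theta,x)\,\rd x$.

\begin{lemma}\label{lem:osc}
Let $m\in C_c(\Theta\times\R)$ be non-negative and not identically zero, and let $b$ be real, bounded
and continuous on $\Theta\times\R$. There are targets $\pi_n$, real functions $f_n$ with
$|f_n|\le\sup|b|$, and a constant $c>0$ such that
\[
\kappa_\xi[f_n\pi_n^{1/2+\ri\xi}]\to c\,\kappa_\xi[(\widehat{bm})_\xi]\qquad(\xi\in\R).
\]
The left-hand side is bounded by $\sup b^2$ in modulus, and $f_n=1$ if $b=1$.
\end{lemma}

\begin{proof}
Let $m$ be supported in $K\times[-T,T]$, with $K\subset\Theta$ compact, and choose $\delta>0$ so that
$m_0(\theta,x)=\delta e^{-x/2}m(\theta,x)\le1$. Write $\langle\cdot\rangle$ for the fractional part
and $\theta^{(1)}$ for the first coordinate of $\theta$. Define
\[
x_n(\theta)=T(2\langle n\theta^{(1)}\rangle-1),\qquad
K_n=\big\{\theta\in K:\langle n^2\theta^{(1)}\rangle<m_0(\theta,x_n(\theta))\big\}.
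\]
For integers $(j,j')\ne(0,0)$ we have $|jn+j'n^2|\to\infty$. By the Riemann--Lebesgue lemma, the image
of Lebesgue measure on $K$ under
$\theta\mapsto(\theta,\langle n\theta^{(1)}\rangle,\langle n^2\theta^{(1)}\rangle)$ therefore converges
weakly to Lebesgue measure on $K\times[0,1]^2$. The graph of $m_0$ is null for the limit. Hence the
image of Lebesgue measure on $K_n$ under $\theta\mapsto(\theta,x_n(\theta))$ converges weakly to
$(2T)^{-1}m_0(\theta,x)\,\rd\theta\,\rd x$, and the products of these measures with themselves
converge accordingly.

In particular, $N_n=\int_{K_n}e^{x_n}\rd\theta\to N>0$. For large $n$, set
$\pi_n=e^{x_n}1_{K_n}/N_n$ and $f_n(\theta)=b(\theta,x_n(\theta))$. As $\kappa_\xi$ is continuous on
$K\times K$, the limit follows with $c=\delta^2/(4T^2N)$. The bound follows from Lemma~\ref{lem:rep}.
\end{proof}

\begin{lemma}\label{lem:loc}
Let $u,v\in C_c(\Theta)$, with $u$ complex and $v$ real. Let $\eta\ne0$, and let
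$\chi\in C_c^\infty(\R)$ be non-negative and not identically zero. Put
\[
m^R(\theta,x)=\chi(x/R)\big[v(\theta)+2\,\mathrm{Re}\{u(\theta)e^{-\ri\eta x}\}\big].
\]
There is a $c_\chi>0$ such that, for every bounded, continuous and even function $\omega$,
\[
\lim_{R\to\infty}\frac1R\int\omega(\xi)\,\kappa_\xi[\widehat m^R_\xi]\,\rd\xi
=c_\chi\{\omega(0)\kappa_0[v]+2\omega(\eta)\kappa_\eta[u]\}.
\]
\end{lemma}

\begin{proof}
With $\widehat\chi(t)=\int e^{\ri tx}\chi(x)\,\rd x$,
\[
\widehat m^R_\xi=R\big[v\,\widehat\chi(R\xi)+u\,\widehat\chi\{R(\xi-\eta)\}
+\bar u\,\widehat\chi\{R(\xi+\eta)\}\big].
\]
Expand the quadratic form. Its coefficients are integrals of $\kappa_\xi$ against pairs from
$v,u,\bar u$, and are bounded and continuous in $\xi$. After division by $R$, each cross term is
bounded by a multiple of $\int|\widehat\chi(t)\widehat\chi(t-jR\eta)|\,\rd t$ with $j=1$ or $2$, which
tends to zero. By dominated convergence, the three diagonal terms tend to $c_\chi=\int|\widehat\chi|^2$
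times $\omega(0)\kappa_0[v]$, $\omega(\eta)\kappa_\eta[u]$ and $\omega(-\eta)\kappa_{-\eta}[\bar u]$.
The last two are equal.
\end{proof}

\begin{lemma}\label{lem:rigid}
The proposal $q$ is positive if and only if $\kappa_\eta[u]\ge0$ for all $\eta\ne0$ and all complex
$u\in C_c(\Theta)$. In that case $\kappa_\xi[u]\ge0$ for all $\xi\in\R$ and $u\in L^2(\Theta,\rd\theta)$.
\end{lemma}

\begin{proof}
For the continuous kernel $\kappa_\xi$, non-negativity of the form on $C_c(\Theta)$ is equivalent to
positive semidefiniteness of all matrices $\{\kappa_\xi(\theta_i,\theta_j)\}$, and it extends to $L^2$
by Lemma~\ref{lem:rep}. If $S(\theta,\vartheta)=\nu(\theta)q(\theta,\vartheta)$ is symmetric, then
\begin{equation}\label{eq:gauge}
\kappa_\xi(\theta,\vartheta)=\nu(\theta)^{-1/2-\ri\xi}\,S(\theta,\vartheta)\,\nu(\vartheta)^{-1/2+\ri\xi}.
\end{equation}
So, in this case, any one $\kappa_\xi$ is positive semidefinite exactly when $S$ is. It remains to show
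that a function $\nu$ making $S$ symmetric exists when all the $\kappa_\eta$ with $\eta\ne0$ are positive
semidefinite. We verify Kolmogorov's cycle criterion. Put
\[
\ell(\theta,\vartheta)=\log\frac{q(\theta,\vartheta)}{q(\vartheta,\theta)},\qquad
\Gamma(\theta_1,\theta_2,\theta_3)=\ell(\theta_1,\theta_2)+\ell(\theta_2,\theta_3)+\ell(\theta_3,\theta_1),
\]
and $\rho_{ij}=\kappa_0(\theta_i,\theta_j)/\{q(\theta_i,\theta_i)q(\theta_j,\theta_j)\}^{1/2}>0$. The
determinant of $\kappa_\eta$ on three points, normalized to have unit diagonal, is
\[
1-\rho_{12}^2-\rho_{23}^2-\rho_{31}^2+2\rho_{12}\rho_{23}\rho_{31}\cos(\eta\Gamma)\ge0.
\]
If $\Gamma\ne0$, we may choose $\eta$ with $\cos(\eta\Gamma)=-1$, which gives
$\rho_{12}^2+\rho_{31}^2<1$. For fixed $\theta_1$ and $\theta_3$, this is impossible when $\theta_2$ is
close to $\theta_1$, because then $\rho_{12}$ is close to one. Thus $\Gamma(\theta,\theta',\vartheta)=0$
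for all $\theta'$ in a neighbourhood of $\theta$, which may depend on $\vartheta$.

Fix $\vartheta$ and $\theta_0$. Antisymmetry of $\ell$ gives
\[
\Gamma(\theta,\vartheta,\theta_0)-\Gamma(\theta',\vartheta,\theta_0)
=\Gamma(\theta,\theta',\theta_0)-\Gamma(\theta,\theta',\vartheta),
\]
so $\theta\mapsto\Gamma(\theta,\vartheta,\theta_0)$ is locally constant. It vanishes at
$\theta=\vartheta$ and $\Theta$ is connected, so it vanishes everywhere. This says that $S$ is symmetric
for $\nu(\theta)=q(\theta_0,\theta)/q(\theta,\theta_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Assume (a). By Lemma~\ref{lem:rigid}, the integrand on the right of \eqref{eq:rep} is non-negative,
which proves (c). In particular $H\ge0$, and since $|M(\xi)|\le B$, equation \eqref{eq:acc} proves (e).
Clearly (c) implies (b) and (d), and (e) implies (f).

We next show that either of (b) and (d) implies
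\begin{equation}\label{eq:allm}
\int\kappa_\xi[\widehat m_\xi]\,\cC(\rd\xi)\ge0\qquad\text{for all real }m\in C_c(\Theta\times\R).
\end{equation}
Under (d), take
\[
F(\theta,z)=\frac{m\{\theta,z+\log\pi(\theta)\}}{\pi(\theta)^{1/2}e^{z/2}g(z)}.
\]
This function is continuous with compact support, and gives $u_\xi=\widehat m_\xi$ in \eqref{eq:rep}.
Under (b), apply Lemma~\ref{lem:osc} with $m$ in the role of $b$, and with a non-negative function equal
to one on its support in the role of $m$. By \eqref{eq:rep} with $g=\delta_0$, we have
$\int\kappa_\xi[f_n\pi_n^{1/2+\ri\xi}]\,\cC(\rd\xi)\ge0$, and dominated convergence gives
\eqref{eq:allm}. Now use Lemma~\ref{lem:loc} in \eqref{eq:allm}, with $v=0$ and with $\omega$ the density
of $\cC$. We obtain $\kappa_\eta[u]\ge0$ for all $\eta\ne0$ and $u\in C_c(\Theta)$, which is (a) by
Lemma~\ref{lem:rigid}.

Finally, assume (f). By \eqref{eq:acc}, $\int\{B^2-|M(\xi)|^2\}H(\xi)\,\cC(\rd\xi)\ge0$ for every target.
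Lemma~\ref{lem:osc} with $b=1$ gives
\[
\int\{B^2-|M(\xi)|^2\}\,\kappa_\xi[\widehat m_\xi]\,\cC(\rd\xi)\ge0
\]
for every non-negative $m\in C_c(\Theta\times\R)$. Use Lemma~\ref{lem:loc} with $v=2|u|$, so that
$m^R\ge0$, and with $\omega$ equal to $B^2-|M|^2$ times the density of $\cC$. Here $\omega(0)=0$, while
$\omega(\eta)>0$ for $\eta\ne0$ because $M/B$ is the characteristic function of a distribution with a
density. Again $\kappa_\eta[u]\ge0$, and (a) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:drift}]
Let $n(\theta)=\Sigma^{-1}\{\mu(\theta)-\mu(0)\}$. Then
$\log q(\theta,\vartheta)=\vartheta^{\mathsf T}n(\theta)+\alpha(\theta)+\beta(\vartheta)$ for continuous
$\alpha$ and $\beta$, and
$\Gamma(\theta,\vartheta,0)=\vartheta^{\mathsf T}n(\theta)-\theta^{\mathsf T}n(\vartheta)$. Symmetry of
$\nu q$ forces this to vanish. Letting $\vartheta$ run through a basis then shows that
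$n(\theta)=D\theta$, with $D$ symmetric. For such an $n$, the function $\nu$ must be a multiple of
$e^{\beta-\alpha}$, and $\nu q$ is proportional to
$\exp\{\vartheta^{\mathsf T}D\theta+\beta(\theta)+\beta(\vartheta)\}$. If this kernel is positive
semidefinite, its determinant on the points $0$ and $\theta$ gives $\theta^{\mathsf T}D\theta\ge0$. The
converse follows from the exponential series and Schur's product theorem.
\end{proof}

The next two proofs use the even function
\[
A(t)=\iint\min\{e^{t/2}\pi(\theta)q(\theta,\vartheta),\;e^{-t/2}\pi(\vartheta)q(\vartheta,\theta)\}\,
\rd\theta\,\rd\vartheta=\int e^{\ri\xi t}H(\xi)\,\cC(\rd\xi),
\]
where the second expression comes from \eqref{eq:min}. A similar symmetrization, applied to the noise, is
used by \citet{STRR2015} and \citet{Sherlock2016}. We have $A(0)=a_\ex$ and, from \eqref{eq:flux},
\begin{equation}\label{eq:A}
\int\pi(\theta)\varrho_Q(\theta,z)\,\rd\theta=\int A(z-w)e^{(w-z)/2}g(\rd w),\qquad
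a(g)=\iint A(z-w)e^{(z+w)/2}g(\rd z)g(\rd w).
\end{equation}
For a positive proposal $H\ge0$, so $A(t)\le A(0)$.

\begin{proof}[Proof of Theorem~\ref{th:bounds}]
The first inequality in \eqref{eq:sandwich} follows from
$\min(xe^z,x'e^w)\ge\min(x,x')\min(e^z,e^w)$, and the second is Theorem~\ref{th:main}(e). For the third,
let $p(t)=\mathrm{pr}(e^Z>t)$ for $t>0$. Then $p\le1$, $\int p=1$, $\int p^2=a_\zz$ and
$B=\frac12\int p(t)t^{-1/2}\rd t$. Split the last integral at $a_\zz/4$ and $1/a_\zz$, and use the
Cauchy--Schwarz inequality on the middle part:
\[
B\le\tfrac12a_\zz^{1/2}+\tfrac12\{a_\zz\log(4/a_\zz^2)\}^{1/2}+\tfrac12a_\zz^{1/2}
=a_\zz^{1/2}\big[1+\{\tfrac12\log(2/a_\zz)\}^{1/2}\big].
\]
Squaring, and using $(1+x)^2\le2+2x^2$, gives the claim.

The constant $a_\zz$ is attained when $q(\theta,\vartheta)=\pi(\vartheta)$. For $B^2$, take the standard
normal target on $\R^n$ and a normal random walk with covariance $l^2I/n$. Given that the increment has
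length $\lambda$, the variable $\log r$ is normal with mean $-\lambda^2/2$ and variance $\lambda^2$. Hence
\[
A(t)=E\big(r^{1/2}e^{-|\log r-t|/2}\big)=E\big(e^{-\lambda^2/8}e^{-|\lambda X-t|/2}\big),
\]
where $X$ is standard normal and independent of $\lambda$. As $n\to\infty$, we have $\lambda\to l$ in
probability. As $l\to\infty$, the quantity $l\,E(e^{-|lX-t|/2})$ has a positive limit that does not depend
on $t$. Thus $A(t)/A(0)\to1$ in the iterated limit, and $a(g)/a_\ex\to B^2$ by \eqref{eq:A} and dominated
convergence.

For \eqref{eq:lower}, inequality \eqref{eq:pos} gives $\cE(F)\le\overline\pi(\varrho_QF^2)$ for bounded
$F$. Also, by \eqref{eq:A}, $\int\pi(\theta)\varrho_Q(\theta,z)\,\rd\theta\le a_\ex Be^{-z/2}$. Take
$F=t\,\mathrm{sign}(h)\min(e^{z/2},n)$ in \eqref{eq:var}, and let
$\beta_n=\int\min(e^{z/2},n)e^zg(\rd z)$. Then
\[
V(h,Q)\ge2t\,\pi(|h|)\beta_n-t^2a_\ex B\beta_n .
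\]
Maximize over $t$ and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
The measure $e^{z/2}g(\rd z)$ is $B$ times the normal distribution with mean zero and variance $\sigma^2$.
Since $A$ is even, \eqref{eq:A} gives
\[
\frac{a(\sigma)}{a_\zz(\sigma)}
=\frac{\int_0^\infty\{e^{t/2}A(t)\}\exp\{-t/2-t^2/(4\sigma^2)\}\,\rd t}
{\int_0^\infty\exp\{-t/2-t^2/(4\sigma^2)\}\,\rd t}.
\]
The function $e^{t/2}A(t)$ is non-decreasing, by the definition of $A$. The densities proportional to
$\exp\{-t/2-t^2/(4\sigma^2)\}$ on $t>0$ increase with $\sigma$ in the likelihood ratio order. This
proves (i).

By \eqref{eq:acc}, $e^{\sigma^2/4}a(\sigma)=\int e^{-\sigma^2\xi^2}H(\xi)\,\cC(\rd\xi)$, which is
completely monotone in $\sigma^2$ when $H\ge0$. Writing
$\sigma^2a=(a/a_\zz)/\Lambda=(e^{\sigma^2/4}a)/\Psi$ shows that $\sigma^2a$ is strictly increasing on
$(0,\sigma_1]$ and strictly decreasing on $[2,\infty)$. This proves (ii).

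For (iii), Lemma~\ref{lem:rigid} supplies $\eta\ne0$ and $u$ with $\kappa_\eta[u]<0$. Apply
Lemma~\ref{lem:osc} to $m^R$ with $v=2|u|$, and then Lemma~\ref{lem:loc}. Letting $n\to\infty$ and then
$R\to\infty$, we obtain targets whose acceptance rates, multiplied by positive constants, converge for each
$\sigma\ge0$ to
\[
a_\infty(\sigma)=e^{-\sigma^2/4}\big(c_1-c_2e^{-\eta^2\sigma^2}\big).
\]
Here $c_2>0$, and $c_1\ge c_2$ because $a_\infty\ge0$. Acceptance rates are non-increasing in $\sigma$, by
Jensen's inequality and the concavity of the minimum. The limits are continuous, so both convergences are
uniform on compact sets. The function $\sigma^2a_\infty(\sigma)$ is increasing on $[0,2]$ and has a positive
derivative at $2$. Hence, for one of these targets, the value of $\sigma^2a(\sigma)$ at some point beyond $2$
exceeds its maximum over $[0,2]$.
\end{proof}

\section*{Appendix 2}

\begin{proof}[Proof of Theorem~\ref{th:slow}]
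We pass to the limit in the variational formula, as in the theory of $\Gamma$-convergence. Write $v=(y,z)$
and $\zeta(\rd v)=\rd y\,g(\rd z)$. With $s'=s+\eps u$, the measure \eqref{eq:flux} becomes
$c(s,v,s',v')\,\rd\tau$, where
\begin{align*}
\rd\tau&=\varphi(u)\,\rd u\,\rd s\,\zeta(\rd v)\,\zeta(\rd v'),\\
c(s,v,s',v')&=\min\{\pi(s,y)q_0(y,y')e^z,\;\pi(s',y')q_0(y',y)e^{z'}\}.
\end{align*}
The function $c$ is continuous and strictly positive. Its restriction $c_0(s,v,v')=c(s,v,s,v')$ satisfies
$\iint c_0\,\rd\zeta\,\rd\zeta=\pi_1(s)a_g(s)$. Rescaling $F$ in \eqref{eq:var} gives
\begin{equation}\label{eq:scaled}
\eps^2V(h,Q_\eps)=\sup_F\{2\overline\pi(hF)-\eps^{-2}\cE(F)\}.
\end{equation}

\emph{Lower bound.} For $f\in C_c^\infty(\R^k)$,
\[
\eps^{-2}\cE(f)=\frac12\int c\,\Big\{\frac{f(s+\eps u)-f(s)}{\eps}\Big\}^2\rd\tau
\to\frac12\int a_g|\nabla f|^2\pi_1\,\rd s,
\]
because the integrand is dominated by a multiple of $|u|^2\pi(s,y)q_0(y,y')e^z$. Hence
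$\liminf\eps^2V(h,Q_\eps)\ge V_0(h;g)$. The assumption on $h$ provides an $f\in C_c^\infty(\R^k)$ with
$\pi(hf)\ne0$, so $V_0(h;g)>0$.

\emph{Compactness.} For $F\in L^2(\overline\pi)$, let $f(\theta)=\int F(\theta,z)e^zg(\rd z)$. By the
Cauchy--Schwarz inequality,
\[
\{f(\theta)-f(\vartheta)\}^2\le K_g\iint\{F(\theta,z)-F(\vartheta,w)\}^2\min(e^z,e^w)\,g(\rd z)g(\rd w),
\]
where $K_g=\iint e^{z+w}\max(e^z,e^w)\,g(\rd z)g(\rd w)\le2\int e^{2z}g(\rd z)$ is the constant of
\citet{Sherlock2024}. Therefore $\cE_\ex(f)\le K_g\,\cE(F)$, and Assumption~\ref{as:slow} gives
\begin{equation}\label{eq:poinc}
\mathrm{var}_\pi(f)\le(K_g/\gamma)\,\eps^{-2}\cE(F).
\end{equation}
As $\overline\pi(hF)=\pi(hf)$, the supremum in \eqref{eq:scaled} is at most $K_g\pi(h^2)/\gamma$.

Choose $F_\eps$, with $\overline\pi(F_\eps)=0$, at which the expression in \eqref{eq:scaled} is non-negative and
within $\eps$ of the supremum. Let $f_\eps$ be its average over $z$, and put $E_\eps=\eps^{-2}\cE(F_\eps)$.
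Since $E_\eps\le2\pi(hf_\eps)$, inequality \eqref{eq:poinc} shows that $E_\eps$ and $\pi(f_\eps^2)$ are
bounded. We restrict attention to a sequence $\eps\to0$ along which $\eps^2V(h,Q_\eps)$ tends to its upper
limit and $f_\eps$ converges weakly in $L^2(\pi)$, to $f$ say. This convergence also holds weakly in the
unweighted $L^2$ space of each compact set.

\emph{The limit depends only on $s$.} When $s,s',y,y'$ and $z$ range over bounded sets, $c$ is at least a
positive constant times $\min(1,e^{z'})$, for all $z'$. Moreover,
\[
\{F_\eps(s,v)-f_\eps(s',y')\}^2\le\int\frac{e^{2z'}g(\rd z')}{\min(1,e^{z'})}
\int\{F_\eps(s,v)-F_\eps(s',v')\}^2\min(1,e^{z'})\,g(\rd z'),
\]
and the first integral is finite. Since $\cE(F_\eps)=O(\eps^2)$, it follows that
$F_\eps(s,v)-f_\eps(s+\eps u,y')\to0$ in $L^2$ on bounded sets of $(s,v,u,y')$, for the measure
$\rd s\,\zeta(\rd v)\,\rd u\,\rd y'$. The second term is bounded in each of these spaces, and testing against
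continuous compactly supported functions shows that it converges weakly to $f(s,y')$. Hence so does
$F_\eps(s,v)$, which does not depend on $y'$. We conclude that $f=f(s)$, and that $F_\eps\to f$ weakly in
$L^2\{\rd s\,\zeta(\rd v)\}$ on bounded sets.

\emph{Upper bound.} Let $b(s,v,v')$ be a smooth, compactly supported, $\R^k$-valued function that is symmetric
in $v$ and $v'$. For $T>0$, put
\[
J=u^{\mathsf T}b(s+\eps u/2,v,v')\,1_{\{|u|\le T\}},\qquad
\Delta=\{F_\eps(s+\eps u,v')-F_\eps(s,v)\}/\eps .
\]
From $c\Delta^2/2\ge J\Delta-J^2/(2c)$, we obtain
\begin{equation}\label{eq:dual}
E_\eps\ge\int J\Delta\,\rd\tau-\int\frac{J^2}{2c}\,\rd\tau .
\end{equation}
The map $(s,v,u,v')\mapsto(s+\eps u,v',-u,v)$ preserves $\tau$ and changes the sign of $J$. The first integral
is therefore $-2\eps^{-1}\int F_\eps(s,v)J\,\rd\tau$. Let $\iota_T=\int_{|u|\le T}u_1^2\varphi(u)\,\rd u$. By
Taylor's theorem,
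\[
\int J\varphi(u)\,\rd u=\tfrac12\eps\,\iota_T\,\mathrm{div}_sb(s,v,v')+O(\eps^2),
\]
where the remainder is uniform and is supported in a fixed compact set. In the second integral of
\eqref{eq:dual}, all variables stay in a compact set, on which $c$ is bounded below and converges uniformly to
$c_0$. Letting $\eps\to0$ and then $T\to\infty$ gives
\begin{equation}\label{eq:dual2}
\liminf E_\eps\ge\iiint\Big(-f\,\mathrm{div}_sb-\frac{|b|^2}{2c_0}\Big)\rd s\,\zeta(\rd v)\,\zeta(\rd v').
\end{equation}

Take first $b=b_1(s)b_2(v)b_2(v')$, with $b_2$ fixed and $\int b_2\,\rd\zeta=1$. Optimizing over scalar
multiples of $b_1$ shows that $b_1\mapsto\int f\,\mathrm{div}\,b_1\,\rd s$ is bounded in the $L^2$ norm on
each compact set. Thus $f$ has a locally square integrable weak gradient, and we may replace
$-f\,\mathrm{div}_sb$ by $b^{\mathsf T}\nabla f$ in \eqref{eq:dual2}. Now let $b$ approximate, in $L^2$, the
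restriction of $c_0\nabla f$ to a large ball, and let the ball grow. This yields
\[
\liminf E_\eps\ge\frac12\int a_g|\nabla f|^2\pi_1\,\rd s,
\]
and hence
\[
\limsup\eps^2V(h,Q_\eps)\le2\pi(hf)-\frac12\int a_g|\nabla f|^2\pi_1\,\rd s.
\]
The right-hand side is at most $V_0(h;g)$. Indeed, $a_g\le1$ and $f\in L^2(\pi_1)$, so multiplying $f$ by
smooth cut-offs on growing balls changes it by an amount tending to zero. A compactly supported $f$ can then
be mollified, because $\pi_1$ is bounded. This proves the first limit in \eqref{eq:limit}.

\emph{Conclusion.} The argument covers $g=\delta_0$, so $\RIF(h,Q_\eps)\to V_0(h;g)/V_0(h;\delta_0)$. It also
applies unchanged to $Q^*_\eps$, for which $c$ is the product of its value without noise and
$\min(e^z,e^{z'})$, and $a_g(s)$ is replaced by $a_\zz a_{\delta_0}(s)$. The supremum \eqref{eq:V0} is
non-increasing in the coefficient $a_g$, and multiplying that coefficient by a constant divides the supremum
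by the same constant. This gives the second limit in \eqref{eq:limit}, and the statement for $k=d$.

If $q_0$ is a positive proposal, Theorem~\ref{th:bounds} applied to $\pi(\cdot\mid s)$ gives
$a_\zz a_{\delta_0}(s)\le a_g(s)\le B^2a_{\delta_0}(s)$ for every $s$, and \eqref{eq:rif} follows. Its upper
bound is attained when $k=d$. For the lower bound, take $k=1$, the standard normal target on $\R^{1+n}$, and the
normal random walk $q_0$ used in the proof of Theorem~\ref{th:bounds}. Assumption~\ref{as:slow} holds by
Remark~\ref{rem:gap}, and $a_g(s)/a_{\delta_0}(s)$ is a constant that can be made arbitrarily close to $B^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Write $V_0(\sigma)$ for \eqref{eq:V0}, and let $C(\sigma)=V_0(\sigma)/\sigma^2$. Apply
Proposition~\ref{prop:gauss} to each conditional target $\pi(\cdot\mid s)$, and use the monotonicity and scaling
of \eqref{eq:V0} in its coefficient. We find that
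\begin{equation}\label{eq:mono}
C/\Lambda=a_\zz V_0\ \text{ is non-increasing},\qquad
C/\Psi=e^{-\sigma^2/4}V_0\ \text{ is non-decreasing}.
\end{equation}
When $k=d$, the same holds because $a_\zz$ is the acceptance rate of an independent proposal equal to the
target. Consequently $C$ is continuous, strictly decreasing on $(0,\sigma_1]$ and strictly increasing on
$[2,\infty)$. By \eqref{eq:mono}, the ratio $C(\sigma)/C(\sigma')$ is at most $\Lambda(\sigma)/\Lambda(\sigma')$
when $\sigma'\le\sigma$. When $\sigma'\ge\sigma$, it lies between $\Lambda(\sigma)/\Lambda(\sigma')$ and
$\Psi(\sigma)/\Psi(\sigma')$. Thus $C(\sigma)/\min C$ satisfies the bounds in Part~2.

It remains to exchange minimization and the limit. The inefficiency of a pseudo-marginal chain does not decrease
when the distribution of $e^Z$ increases in the convex order \citep{AV2016}. Log-normal distributions with unit
mean increase with $\sigma$ in that order, so $\IF(h,Q_\eps;\sigma)$ is non-decreasing in $\sigma$. As the limit
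is continuous, $C_\eps=\eps^2\pi(h^2)\CT_\eps/2$ converges to $C$ uniformly on compact subsets of $(0,\infty)$.

Next, fix $f\in C_c^\infty(\R^k)$ with $\pi(hf)\ne0$. Since $\min(xe^z,x'e^w)\le e^{(z+w)/2}(x+x')/2$,
\[
\cE(f)\le\tfrac12k\eps^2e^{-\sigma^2/4}\sup|\nabla f|^2 .
\]
Using multiples of $f$ in \eqref{eq:scaled}, we obtain $\eps^2V(h,Q_\eps)\ge c_3e^{\sigma^2/4}$, with $c_3>0$
independent of $\eps$ and $\sigma$. Hence $C_\eps\ge c_3\Psi/2$ on $(0,\infty)$ for all small $\eps$, and
approximate minimizers of $C_\eps$ stay in a fixed compact subinterval. Therefore $\inf C_\eps\to\min C$, and
every limit point of $\sigma_\eps$ minimizes $C$. This proves Part~2 and the inequalities in Part~1.

When $k=d$, the function $C$ is proportional to $\Lambda$, so its minimizer is $\sigma_1$. In the normal examples
at the end of the preceding proof, $V_0(\sigma)/V_0(0)$ tends to $e^{\sigma^2/4}$ as $n\to\infty$ and then
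$l\to\infty$. By monotonicity the convergence is uniform on $[\sigma_1,2]$, so the minimizers tend to $2$.
\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}

\bibitem[Andrieu et~al.(2024)]{ALPW2024}
Andrieu, C., Lee, A., Power, S. and Wang, A.~Q. (2024). Explicit convergence bounds for Metropolis Markov
chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} \textbf{34}, 4022--4071.

\bibitem[Andrieu and Roberts(2009)]{AR2009}
Andrieu, C. and Roberts, G.~O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations.
\emph{Ann. Statist.} \textbf{37}, 697--725.

\bibitem[Andrieu and Vihola(2015)]{AV2015}
Andrieu, C. and Vihola, M. (2015). Convergence properties of pseudo-marginal Markov chain Monte Carlo
algorithms. \emph{Ann. Appl. Probab.} \textbf{25}, 1030--1077.

\bibitem[Andrieu and Vihola(2016)]{AV2016}
Andrieu, C. and Vihola, M. (2016). Establishing some order amongst exact approximations of MCMCs.
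\emph{Ann. Appl. Probab.} \textbf{26}, 2661--2696.

\bibitem[Baxendale(2005)]{Baxendale2005}
Baxendale, P.~H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov
chains. \emph{Ann. Appl. Probab.} \textbf{15}, 700--738.

\bibitem[Beaumont(2003)]{Beaumont2003}
Beaumont, M.~A. (2003). Estimation of population growth or decline in genetically monitored populations.
\emph{Genetics} \textbf{164}, 1139--1160.

\bibitem[Beskos et~al.(2018)]{BRTP2018}
Beskos, A., Roberts, G., Thiery, A. and Pillai, N. (2018). Asymptotic analysis of the random walk Metropolis
algorithm on ridged densities. \emph{Ann. Appl. Probab.} \textbf{28}, 2966--3001.

\bibitem[Caracciolo et~al.(1990)]{CPS1990}
Caracciolo, S., Pelissetto, A. and Sokal, A.~D. (1990). Nonlocal Monte Carlo algorithm for self-avoiding walks
with fixed endpoints. \emph{J. Statist. Phys.} \textbf{60}, 1--53.

\bibitem[Doucet et~al.(2015)]{DPDK2015}
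Doucet, A., Pitt, M.~K., Deligiannidis, G. and Kohn, R. (2015). Efficient implementation of Markov chain Monte
Carlo when using an unbiased likelihood estimator. \emph{Biometrika} \textbf{102}, 295--313. arXiv:1210.1871.

\bibitem[Pitt et~al.(2012)]{Pitt2012}
Pitt, M.~K., Silva, R.~S., Giordani, P. and Kohn, R. (2012). On some properties of Markov chain Monte Carlo
simulation methods based on the particle filter. \emph{J. Econometrics} \textbf{171}, 134--151.

\bibitem[Rudolf and Ullrich(2013)]{RU2013}
Rudolf, D. and Ullrich, M. (2013). Positivity of hit-and-run and related algorithms.
\emph{Electron. Commun. Probab.} \textbf{18}, no.~49.

\bibitem[Schmon et~al.(2021)]{Schmon2021}
Schmon, S.~M., Deligiannidis, G., Doucet, A. and Pitt, M.~K. (2021). Large-sample asymptotics of the
pseudo-marginal method. \emph{Biometrika} \textbf{108}, 37--51.

\bibitem[Sherlock(2016)]{Sherlock2016}
Sherlock, C. (2016). Optimal scaling for the pseudo-marginal random walk Metropolis: insensitivity to the noise
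generating mechanism. \emph{Methodol. Comput. Appl. Probab.} \textbf{18}, 869--884.

\bibitem[Sherlock(2024)]{Sherlock2024}
Sherlock, C. (2024). Variance bounds and robust tuning for pseudo-marginal Metropolis--Hastings algorithms.
arXiv:2411.10785.

\bibitem[Sherlock et~al.(2015)]{STRR2015}
Sherlock, C., Thiery, A.~H., Roberts, G.~O. and Rosenthal, J.~S. (2015). On the efficiency of pseudo-marginal
random walk Metropolis algorithms. \emph{Ann. Statist.} \textbf{43}, 238--275.

\bibitem[Vedaldi and Zisserman(2012)]{VZ2012}
Vedaldi, A. and Zisserman, A. (2012). Efficient additive kernels via explicit feature maps.
\emph{IEEE Trans. Pattern Anal. Mach. Intell.} \textbf{34}, 480--492.

\end{thebibliography}

\end{document}
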